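# The Price of Not Experimenting in Repeated First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Han and Zhou showed that a bidder in repeated first-price auctions can learn a $d$-dimensional treatment effect with $\widetilde O(\sqrt{dT})$ regret, using no overlap condition and no randomized experiment. Their result requires the highest other bid (HOB) to have density at most a constant $L$. We determine how far it can be improved. When the baseline outcome may depend on the past, the minimax regret of non-randomized bidding against i.i.d. HOBs is
$$\widetilde\Theta\big(\min\{\sqrt{LdT},\ d^{2/5}T^{3/5}\}\big),$$
while randomized bidding achieves $\widetilde\Theta(\sqrt{dT})$ however large $L$ is. The density bound therefore acts as an overlap condition with constant $1/L$. More generally, we find the minimax regret, up to a factor $\sqrt{\log T}$, for every budget of randomized auctions and every accuracy of HOB estimation. A companion lower bound for oblivious baselines shows that beating the displayed rate requires frequent alternation between bids that usually win and bids that usually lose.

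## 1 Introduction

The value of an ad impression is the difference between the advertiser's outcome when the ad is shown and when it is not. Only one of the two is observed, and the bid decides which. Wen, Han and Zhou [WHZ25] formalized this as *joint value estimation and bidding* (JVEB) in repeated first-price auctions (FPAs). When the HOB is revealed after each auction, their algorithm has regret $\widetilde O(\sqrt{\Delta dT})$, where $\Delta$ measures the cumulative error in estimating the HOB distribution.

That algorithm never randomizes. The competitors' bids assign the treatment, so the market does the experimenting. Moreover, the winning probability need not stay away from $0$ and $1$. The analysis instead assumes that the HOB density is at most $L$, and it carries a factor $L^2$. This constant is large whenever competing bids cluster near one price. Two questions follow.

- Is the dependence on $L$ an artifact of the analysis, or is it the overlap condition in another form?
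- If the market supplies too little randomness, how many auctions must the bidder randomize to make up for it?

We answer both with lower bounds and a matching algorithm.

- **Minimax regret.** Let $D=d+\Delta$. If the bidder randomizes in at most $m$ auctions, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{DT}+\min\Big\{\sqrt{LDT},\ (dD)^{1/5}T^{3/5},\ T\sqrt{d/m}\Big\}\Big).$$

- **The overlap condition that remains.** As the value increases, the optimal winning probability can jump. For a fixed HOB distribution, one minus the length of the largest jump plays the role of the overlap constant.

- **Bernstein-type HOB estimation is necessary.** If the estimation guarantee in [WHZ25] is weakened to a uniform error bound, the lower bound rises from $T^{3/5}$ to $T^{5/8}$.

- **Oblivious baselines.** Under the exact assumptions of [WHZ25], the lower bound for a known HOB distribution holds for all policies, up to logarithms. Here $m$ counts how often the bid crosses the median HOB.

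### 1.1 Related Work

**Unknown valuation.** Bidding with a value that is observed upon winning is studied in [WPR16, FPS18, ACG21, CCC+24]. Waisman, Nair and Carrion [WNC24] treat the value as a causal effect. The closest work to ours is [WHZ25], whose lower bound is $\Omega(\sqrt{dT})$ for constant $L$.

Two later papers extend that model. For second-price auctions, [WHH+26] replaces the density bound by a bound on the mass of short intervals. It uses explicit experiments and asks in its Remark 1 whether they can be avoided without Bernstein-type HOB estimates. The paper [HWY+26] adds spending constraints to FPAs and also explores with randomized bids. To our knowledge, no earlier lower bound for JVEB grows with $L$, with $\Delta$, or with the scarcity of experiments.

**Causal inference and semiparametric bandits.** In bandits with an arbitrary adaptive baseline, deterministic policies have linear regret [KWS18, Proposition 3]. The baseline anticipates the action and cancels its effect, much as in the selection bias model of [BH57]. We use the same cancellation. In an auction it is only partial, because the HOB may overturn the expected result. The new rates come from the cost of making such reversals more likely. Our oblivious construction uses the multi-scale random walk of [DDKP14].

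**Algorithmic tools.** The upper bound uses Robinson's centering [Rob88], the reduction from bandits to online regression [FR20] in its log-barrier form [FGMZ20], and pessimistic estimators [Rag88]. Deterministic exploration in a related partial-feedback problem is studied in [CM24].

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbb 1[\cdot]$ for an indicator. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$. We set $d/0=\infty$. A bid is identified with the point mass at that bid.

### 1.3 Organization

Section 2 gives the model and the results. Section 3 proves the main lower bound, and Section 4 gives the matching algorithm. Section 5 concludes. Appendix A proves the lemmas, and Appendix B proves the remaining lower bounds.

## 2 Problem Formulation and Main Results

Table 1 compares our results with [WHZ25].

**Table 1: Regret under full-information HOB feedback, with $D=d+\Delta$ and logarithms omitted.**

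| | General HOB oracle | Known or i.i.d. HOBs |
|---|---|---|
| [WHZ25], upper bound | $L^2\sqrt{\Delta dT}$ | $L^2\sqrt{dT}$ |
| [WHZ25], lower bound | $\sqrt{dT}$ | $\sqrt{dT}$ |
| No experiments (tight) | $\sqrt{DT}+\min\{\sqrt{LDT},(dD)^{1/5}T^{3/5}\}$ | $\min\{\sqrt{LdT},d^{2/5}T^{3/5}\}$ |
| Unlimited experiments (tight) | $\sqrt{DT}$ | $\sqrt{dT}$ |

### 2.1 JVEB with an Experiment Budget

Round $t\in[T]$ proceeds as follows.

1. The environment chooses a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$, a CDF $G_t$ on $[0,1]$, and a law $P_t$ on $[0,1]^2$. These may depend on the policy, on earlier rounds, and on the environment's own randomness. The bidder sees $x_t$ and the HOB estimate of Section 2.2.
2. The bidder chooses a bid distribution $\pi_t$ on $[0,1]$, as a function of her observations and past bids.
3. The bid $b_t\sim\pi_t$, the HOB $M_t\sim G_t$ and the potential outcomes $(v_{t,0},v_{t,1})\sim P_t$ are drawn. The bidder observes $M_t$, $W_t=\mathbb 1[b_t\ge M_t]$ and $Y_t=v_{t,W_t}$, and pays $b_tW_t$.

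Let $\mathbb E_t$ denote expectation given everything determined before step 3.

**Assumption 2.1 (Linear model).** $\mathbb E_t[v_{t,1}-v_{t,0}]=\theta_*^\top x_t$ for a fixed unknown $\theta_*$ with $\|\theta_*\|_2\le1$.

**Assumption 2.2 (Unconfoundedness).** The three draws $b_t$, $M_t$ and $(v_{t,0},v_{t,1})$ in step 3 are conditionally independent.

In [WHZ25], independence from $M_t$ is stated only for $v_{t,1}-v_{t,0}$. The proof of their Lemma 3.1 uses it for the pair, and [HWY+26] assumes it for the pair.

For a continuous CDF $G$, define
$$u_G(b,v)=G(b)(v-b),\qquad U_G(v)=\max_{b\in[0,1]}u_G(b,v),\qquad \mathrm{reg}_G(b,v)=U_G(v)-u_G(b,v).$$
We have $0\le\mathrm{reg}_G(b,v)\le2$ when $|v|\le1$. The *regret* of a policy is $\mathbb E\sum_t\mathrm{reg}_{G_t}(b_t,\theta_*^\top x_t)$.

**Definition 2.3 (Experiments).** Round $t$ is an *experiment* if $\pi_t$ is not a point mass. A policy has *budget* $m$ if its expected number of experiments is at most $m$ in every admissible environment.

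Our environment may react to the past, as in [KWS18], whereas that of [WHZ25] is oblivious. This is what gives Definition 2.3 its content. Against an oblivious environment with known $G$, a nominally deterministic policy could use the uniform variable $G(M_1)$ to seed all later coin flips. Theorem 2.11 treats oblivious environments through a measure of experimentation that is immune to this trick.

### 2.2 HOB Modeling and Estimation

Let $\mathcal G_\infty$ be the set of continuous CDFs with $G(0)=0$ and $G(1)=1$. Let $\mathcal G_L$ consist of its $L$-Lipschitz members.

**Assumption 2.4 (Bounded density).** $G_t\in\mathcal G_L$ for all $t$, where $L\in[1,\infty]$ is known.

We use the estimation abstraction of [WHZ25].

**Abstraction 1 (Estimation oracle).** Before bidding, the bidder receives $(\widehat G_t,\delta_t)$ such that
$$|\widehat G_t(b)-G_t(b)|\le\delta_t\sqrt{G_t(b)(1-G_t(b))}+\delta_t^2\quad\text{for all }b,\tag{1}$$
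and $1+\sum_t\delta_t^2\le\Delta$ for a known $\Delta$.

The environment may return any such estimates. A known HOB distribution gives $\Delta=1$. By [WHZ25, Section 2.3.1], i.i.d. HOBs give $\Delta=\widetilde O(1)$, and their linear HOB model gives $\Delta=\widetilde O(d)$. Those oracles may fail with probability $T^{-2}$. This changes our upper bounds by $O(1)$, as one sees by substituting an exact oracle from the first failure onward.

The following quantity explains why $L$ matters.

**Definition 2.5 (Natural overlap).** For $G\in\mathcal G_\infty$ and $v\in\mathbb R$, let
$$\mathcal P_G(v)=\{G(b):\mathrm{reg}_G(b,v)=0\}$$
be the compact set of optimal winning probabilities. A *jump at $v$* is a pair $p_-<p_+$ in $\mathcal P_G(v)$ with no point of $\mathcal P_G(v)$ between them. Its *length* is $J=p_+-p_-$. The *natural overlap* $\kappa(G)$ is one minus the supremum of all jump lengths, and equals $1$ if there is no jump.

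Jumps come from non-convexity of the expected payment as a function of the winning probability, as in Myerson's ironing [Mye81].

**Lemma 2.6 (Long jumps).** Let $G\in\mathcal G_\infty$, and let $b_{\rm med}$ satisfy $G(b_{\rm med})=1/2$.

1. If $G$ has a jump of length $J\ge3/4$ at $v$, then $J<1$ and $\mathrm{reg}_G(b_{\rm med},v)\le\frac43(1-J)$.
2. If $G\in\mathcal G_L$, then $\kappa(G)\ge1/(4L)$.

Part 2 is a version of [WHZ25, Lemma D.2]. Part 1 says that when natural overlap is poor, the most informative bid is nearly optimal. This is why the regret stays sublinear as $L\to\infty$.

### 2.3 Main Results

Put $D=d+\Delta$ and
$$\Psi=\sqrt{DT}+\min\Big\{\sqrt{LDT},\ (dD)^{1/5}T^{3/5},\ T\sqrt{d/m}\Big\}.$$
An environment is *admissible* if it satisfies Assumptions 2.1, 2.2 and 2.4 and Abstraction 1.

**Theorem 2.7 (Lower bound).** Let $T\ge d^{5/2}$, $L\in[48,\infty]$, $\Delta\in[1,T]$ and $m\in[0,T]$. Every policy with budget $m$ has regret $\Omega(\Psi)$ in some admissible environment.

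**Theorem 2.8 (Upper bound).** For all $T,d,L,\Delta\ge1$ and $m\in[0,T]$, there is a policy that never runs more than $m$ experiments and has regret $O(\Psi\sqrt{\log(3T)})$ in every admissible environment.

**I.i.d. HOBs.** Without experiments, the regret grows like $\sqrt L$ until $L$ is of order $(T/d)^{1/5}$. It then stays at $d^{2/5}T^{3/5}$. In that regime, experiments improve the rate only once their number exceeds $d^{1/5}T^{4/5}$, and the rate $\sqrt{dT}$ requires $\widetilde\Omega(T)$ of them.

**Constant $L$.** Theorem 2.8 with $m=0$ improves $\sqrt{\Delta dT}$ to $\sqrt{(d+\Delta)T}$. For linear HOBs, it improves $d\sqrt T$ to $\sqrt{dT}$. A product of $d$ and $\Delta$ does appear in the minimax regret, but only for large $L$ and with exponent $1/5$.

The next result shows that poor natural overlap is costly for individual distributions, and not only in the worst case.

**Theorem 2.9 (A fixed HOB distribution).** Suppose $G_t\equiv G\in\mathcal G_\infty$ is known, and let $\kappa=\kappa(G)$.

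1. Some policy without experiments has regret $O(\sqrt{dT\log(3T)/\kappa})$.
2. Suppose $G(1/2)=1$ and $\kappa\le1/4$. Then $G$ has a jump $(p_-,p_+)$ of length $1-\kappa$ at some $\bar v$, and
$$r=\min\{\mathrm{reg}_G(b,\bar v):p_-+\kappa\le G(b)\le p_+-\kappa\}$$
is positive. If $T\ge d^2/(r^2\kappa^3)$, every policy without experiments has regret $\Omega(\sqrt{dT/\kappa})$ in some environment with this $G$.

A log-concave $G$ has no jumps, because $\log G(b)+\log(v-b)$ is strictly concave. For such $G$, part 1 has no dependence on $L$.

The variance factor in (1) cannot be dropped.

**Theorem 2.10 (Uniform HOB error).** Let $d=1$ and $L\in[48,\infty]$. Replace Abstraction 1 by the guarantee $\|\widehat G_t-G_t\|_\infty\le T^{-1/2}$. Then every policy without experiments has worst-case regret $\Omega(\min\{L\sqrt T,T^{5/8}\})$.

In comparison, (1) with $\delta_t=T^{-1/2}$ allows regret $\widetilde O(\min\{\sqrt{LT},T^{3/5}\})$.

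Finally, call an instance *simple* if it has the following three properties:

- The HOBs are i.i.d. from a known $G\in\mathcal G_L$.
- The contexts and outcomes are deterministic sequences with $v_{t,1}-v_{t,0}=\theta_*^\top x_t$.
- The context changes fewer than $d$ times.

Simple instances satisfy Assumptions 2.1–2.4 of [WHZ25]. A *flip* is a round $t\ge2$ in which $\mathbb 1[G(b_t)>1/2]\ne\mathbb 1[G(b_{t-1})>1/2]$.

**Theorem 2.11 (Oblivious baselines).** Let $L\in[48,\infty]$, $m\in[0,T]$ and $T\ge\max\{d^{5/2},T_0\}$, where $T_0$ is an absolute constant. Consider any policy, randomized or not, that makes at most $m$ flips in expectation on every simple instance. On some simple instance its regret is
$$\Omega\Big(\min\big\{\sqrt{LdT},\ d^{2/5}T^{3/5},\ T\sqrt{d/m}\big\}\big/\log^{3/2}T\Big).$$

Thus regret $\widetilde O(\sqrt{dT})$ uniformly in $L$ requires $\widetilde\Omega(T)$ flips, although the optimal bid changes fewer than $d$ times.

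## 3 The Lower Bound

The hard instance has two nearly optimal bids. One wins with probability $\epsilon$, and the other always wins. A perturbation of size $\eta$ in the value decides which is better.

We design the baseline so that an outcome is informative only when the auction ends in the less likely way. The bidder needs about $d/\eta^2$ informative outcomes, and she has three sources of them:

- The low bid supplies at most $\epsilon T$.
- Experiments supply at most $m$.
- Other bids supply them at a cost of order $\epsilon$ each, or more.

For $m=0$, balancing $d/\eta^2=\epsilon T$ and $\epsilon d/\eta^2=\eta T$ gives $\epsilon=(d/T)^{1/5}$ and regret $\eta T=d^{2/5}T^{3/5}$. The rest of the section gives the proof.

### 3.1 Reduction to Testing

Fix $G$ with a jump $(p_-,p_+)$ of length at least $3/4$ at a value $\bar v\in[0,3/4]$. Comparing a bid $b$ with the two optimal bids gives
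$$\mathrm{reg}_G(b,v)\ge\mathrm{reg}_G(b,\bar v)+\max_{p\in\{p_-,p_+\}}(p-G(b))(v-\bar v).\tag{2}$$
The last term is nonnegative if $G(b)\in[p_-,p_+]$.

We use the block embedding of [WHZ25]. Let $k=\max\{d-1,1\}$, so that $d\le2k$. Split $[T]$ into $k$ consecutive blocks, each of length at least $T/(2k)$. Fix $\eta>0$ with
$$k\eta^2\le1/256.\tag{3}$$
For $d\ge2$ and $\sigma\in\{\pm1\}^k$, let $\theta_\sigma=(\frac54\bar v,\frac53\eta\sigma)$, and use $x_t=\frac45\mathbf e_1+\frac35\mathbf e_{i+1}$ in block $i$. For $d=1$, let $\theta_\sigma=\bar v+\eta\sigma$ and $x_t=1$. In both cases $\|\theta_\sigma\|_2\le1$, and the value in block $i$ is $\bar v+\eta\sigma_i$.

Suppose an environment is given for each $\sigma$. Let $Q_\sigma$ be the law of the bidder's transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. Write $\bar{\mathbb E}$ for expectation when $\sigma$ is uniform, and put
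$$\bar R=\bar{\mathbb E}\sum_t\mathrm{reg}_G(b_t,\theta_\sigma^\top x_t),\qquad K=2^{-k}\sum_\sigma\sum_{i=1}^kD_{\rm KL}(Q_\sigma\|Q_{\sigma^i}).$$

**Lemma 3.1 (Assouad's method).** If $K\le k/2$, then $\bar R\ge\eta T/32$.

To prove $\bar R\ge\eta T/32$, it therefore suffices to show $K\le k/2$ under the assumption $\bar R<\eta T/32$.

### 3.2 The HOB Distribution

For $\epsilon\in(0,1/8]$, let $a=\epsilon(\frac12-\epsilon)\in[\frac38\epsilon,\frac12\epsilon]$. Let $G^\epsilon$ be the CDF of
$$\epsilon\,\mathrm{Unif}[0,\epsilon]+(1-\epsilon)\,\mathrm{Unif}\Big[\tfrac12-a-\tfrac{(1-\epsilon)a}{2},\ \tfrac12-a\Big].$$
We call these two disjoint components *low* and *high*. This is an unbalanced version of the two-cluster distribution in [WHZ25, Appendix C]. Its density is at most $2/a\le16/(3\epsilon)$. Define
$$\phi(p)=\begin{cases}\epsilon-p,&p\le\epsilon,\\1-p,&p>\epsilon.\end{cases}$$

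**Lemma 3.2 (Cost of information).** $G^\epsilon$ has the jump $(\epsilon,1)$ at $\bar v=1/2$. For every bid $b$ and every $v$ with $|v-\frac12|\le\frac18$,
$$\mathrm{reg}_{G^\epsilon}(b,v)\ge\tfrac{\epsilon}{6}\,\phi(G^\epsilon(b)).$$

### 3.3 Masking the Treatment Effect

Write $s=\sigma_i$ during block $i$, and $p_t=G(b_t)$. The environment can compute $\pi_t$ before it chooses $P_t$.

**Environment A.** Take any $G$ as in Section 3.1, with $G_t=\widehat G_t=G$ and $\delta_t=0$. Let $I_t=\mathbb 1[\int G\,d\pi_t>1/2]$ be the likely result of the auction, and set
$$v_{t,0}\sim\mathrm{Bern}\Big(\tfrac{1-\bar v}2-s\eta I_t\Big),\qquad v_{t,1}\sim\mathrm{Bern}\Big(\tfrac{1+\bar v}2+s\eta(1-I_t)\Big).$$

**Lemma 3.3.** In Environment A,
$$K\le70\eta^2\min\Big\{T,\ m+\bar{\mathbb E}\sum_t\min\{p_t,1-p_t\}\Big\}.$$
If $G=G^\epsilon$, then $K\le70\eta^2(m+\epsilon T+6\bar R/\epsilon)$.

When the HOB distribution is only approximately known, even the wins of the low bid can be made uninformative.

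**Environment B.** Take $G=\widehat G_t=G^\epsilon$ and $\zeta=8(1-\epsilon)\eta\le1/2$. Draw independent uniform signs $\xi_1,\dots,\xi_T$, hidden from the bidder. Let $G_t$ be the mixture of the same two components in which the low one has mass $\epsilon(1+\zeta\xi_t)$. Set $v_{t,0}\sim\mathrm{Bern}(\mu_t)$ and $v_{t,1}\sim\mathrm{Bern}(\mu_t+\frac12+s\eta)$, where
$$\mu_t=\begin{cases}\frac14-s\eta,&\int G^\epsilon d\pi_t>\epsilon,\\[2pt] \frac14-s\eta\epsilon-\frac18s\xi_t,&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** For every $\zeta\in[0,1/2]$, these $G_t$ lie in $\mathcal G_{6/\epsilon}$ and satisfy (1) with $\delta_t=3\zeta\sqrt\epsilon$. In Environment B, the regret averaged over $\sigma$ is at least $\bar R$, and
$$K\le70\eta^2(m+6\bar R/\epsilon).$$

In particular, Environment B is admissible if $\epsilon\ge6/L$ and $576\eta^2\epsilon T\le\Delta-1$.

### 3.4 Regret Lower Bound

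*Proof of Theorem 2.7.* Fix $c=1/128$.

**The term $\sqrt{DT}$.** Take $\epsilon=1/8$, which is allowed because $L\ge48$. Use Environment A with $\eta=c\sqrt{d/T}$. Condition (3) holds, and $K\le70c^2d\le k/2$. Lemma 3.1 gives regret $\Omega(\sqrt{dT})$.

Next use the HOBs of Environment B with $\epsilon=1/8$ and $\zeta=\frac12\sqrt{(\Delta-1)/T}$, and take constant outcomes $(1/4,3/4)$. By Lemma 3.4 this is admissible. The bid $b_t$ is independent of $\xi_t$, so its expected surplus is at most $a=3/64$. The better of the bids $\epsilon$ and $\frac12-a$ has surplus $a\max\{1+\zeta\xi_t,1\}$ under $G_t$. Hence the regret is at least $Ta\zeta/2=\Omega(\sqrt{(\Delta-1)T})$. The larger of the two bounds is $\Omega(\sqrt{DT})$.

**The minimum.** The minimum in $\Psi$ equals $T\eta_0$, where
$$\eta_0=\min\big\{\sqrt{LD/T},\ (dD/T^2)^{1/5},\ \sqrt{d/m}\big\}.$$
Set $\epsilon=6D/(T\eta_0^2)\ge6/L$ and $\eta=c\eta_0$. If $\epsilon>1/8$, then $T\eta_0<\sqrt{48DT}$ and the first part suffices.

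Otherwise $D\le T\eta_0^2$, so $\eta_0^5\le d\eta_0^2/T$. It follows that $\eta_0\le(d/T)^{1/3}\le d^{-1/2}$, and (3) holds. Assume $\bar R<\eta T/32$. Then
$$\eta^2m\le c^2d,\qquad \frac{6\eta^2\bar R}{\epsilon}\le\frac{c^3\eta_0^5T^2}{D}\le c^2d,\qquad \eta^2\epsilon T=6c^2D.$$

- If $\Delta\le2d$, use Environment A. Then $D\le3d$, and Lemma 3.3 gives $K\le1400c^2d\le k/2$.
- If $\Delta>2d$, use Environment B. Then $D\le3(\Delta-1)$, so $576\eta^2\epsilon T\le10368c^2(\Delta-1)\le\Delta-1$. The environment is admissible, and Lemma 3.4 gives $K\le140c^2d\le k/2$.

In both cases Lemma 3.1 yields $\bar R\ge cT\eta_0/32$. ∎

## 4 A Matching Algorithm

The algorithm has three parts. An estimator predicts the value. A base algorithm proposes a lottery over at most three ways to act. A master algorithm selects one of them deterministically.

We may assume $\delta_t\le1$, since (1) is trivial at $\delta_t=1$. In each round, the bidder chooses any $F_t\in\mathcal G_L$ that satisfies (1) in place of $G_t$. Such a CDF exists, because $G_t$ is one.

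**Lemma 4.1.** Pointwise, $|G_t-F_t|\le4\delta_t\sqrt{F_t(1-F_t)}+5\delta_t^2\le7\delta_t$.

For a bid distribution $\pi$, write
$$p_t(\pi)=\int F_t\,d\pi,\qquad w_t(\pi)=p_t(\pi)(1-p_t(\pi)),\qquad \mathrm{reg}_t(\pi,v)=\int\mathrm{reg}_{F_t}(b,v)\,d\pi(b).$$
A *plan* is a pair $(\pi,\alpha)$. It specifies a bid distribution and a weight $\alpha\in[0,1]$ for the resulting observation.

### 4.1 Centered Value Estimator

Let $\Theta$ be a $1/T$-net of the unit ball, contained in the ball, with $\log|\Theta|\le h:=d\log(3T)$. Let $q_1$ be uniform on $\Theta$. In round $t$ the estimator predicts
$$\widehat v_t=\sum_{\theta\in\Theta}q_t(\theta)\,\theta^\top x_t.$$
After the plan $(\pi_t,\alpha_t)$ is played, it updates
$$q_{t+1}(\theta)\propto q_t(\theta)\exp\Big(-\frac{\alpha_t}{56}\ell_t(\theta^\top x_t)\Big),\qquad \ell_t(z)=w_t(\pi_t)z^2-2\big(W_t-p_t(\pi_t)\big)Y_t\,z.\tag{4}$$
Fix $\theta_\circ\in\Theta$ within $1/T$ of $\theta_*$.

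**Lemma 4.2 (Weighted prediction error).** For any adaptive choice of plans,
$$\mathbb E\sum_t\alpha_tw_t(\pi_t)(\theta_\circ^\top x_t-\widehat v_t)^2\le224h+448\,\mathbb E\sum_t\alpha_t\delta_t^2+4.$$

### 4.2 Base Algorithm

The bidder shifts her value estimate in the direction that improves overlap, and considers bids that are optimal for the shifted value.

**Lemma 4.3 (Shifted value).** For every $\lambda>0$ there are $\bar p\in(0,1)$ and a bid distribution $\nu$ with $p_t(\nu)=\bar p$ for which the following holds. Put
$$\bar w=\bar p(1-\bar p),\qquad v'=\widehat v_t+\lambda\Big(\frac1{\bar p}-\frac1{1-\bar p}\Big).$$
Then $\nu$ is supported on one or two bids that are optimal for $v'$ under $F_t$. If there are two, their winning probabilities form a jump at $v'$. Let $J$ be its length, with $J=0$ if there is one bid. For all $v$,
$$\mathrm{reg}_t(\nu,v)\le\lambda+\frac{\bar w(v-\widehat v_t)^2}{4\lambda},\qquad \mathbb E_{b\sim\nu}\,w_t(b)\ge(1-J)\bar w.$$

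An experiment with distribution $\nu$ has information $w_t(\nu)=\bar w$. Committing to one of its two bids may lose a factor $1-J$. When this loss is severe, Lemma 2.6 says that the median bid is cheap.

Let $H=h+\Delta$. We use three tunings, one for each term in the minimum in $\Psi$.

| Tuning | $\kappa_0$ | $\beta$ | $\rho$ | $\chi$ |
|---|---|---|---|---|
| I (for $L<\infty$) | $1/(4L)$ | $h/H$ | $\kappa_0\beta$ | $0$ |
| II | $\min\{\frac14,(H^3/(h^2T))^{1/5}\}$ | $h/H$ | $\kappa_0\beta$ | $2\rho\kappa_0$ |
| III (for $m\ge3$) | unused | $m/(4T)$ | $\beta$ | $0$ |

In each case, set $\lambda=\sqrt{(h+\beta\Delta)/(\rho T)}$.

> **Algorithm 1 (Base algorithm).** Compute $\nu,\bar w,J$ from Lemma 4.3, and return the following lottery $\mathcal L_t$ over plans.
>
> (a) In tunings I and II, if $1-J\ge\kappa_0$: the plan $(b,\beta)$ with $b\sim\nu$.
>
> (b) In tunings I and II, if $1-J<\kappa_0$: with probability $4\rho\bar w$, the plan $(b_{\rm med},1)$, where $F_t(b_{\rm med})=1/2$. Otherwise, the plan $(b,0)$ with $b\sim\nu$.
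>
> (c) In tuning III: with probability $\rho$, the plan $(\nu,1)$. Otherwise, the plan $(b,0)$ with $b\sim\nu$.

Only the plan $(\nu,1)$ in case (c) can be an experiment. Case (b) never occurs in tuning I, by Lemma 2.6(2).

**Lemma 4.4 (One-round guarantee).** For $(\pi,\alpha)\sim\mathcal L_t$ and every $v$,
$$\mathbb E\,\alpha\le\beta,\qquad \mathbb E\,\alpha w_t(\pi)\ge\rho\bar w,\qquad \mathbb E\,\mathrm{reg}_t(\pi,v)\le2\lambda+\chi+\frac{\bar w(v-\widehat v_t)^2}{2\lambda}.$$

### 4.3 Master Algorithm

Sampling from $\mathcal L_t$ would be an experiment, so we choose a plan by minimizing a potential. For $\theta\in\Theta$, define
$$f_t^\theta(\pi,\alpha)=\tfrac{\lambda\rho}2\,\mathrm{reg}_t(\pi,\theta^\top x_t)-\alpha w_t(\pi)(\theta^\top x_t-\widehat v_t)^2-\lambda\rho(2\lambda+\chi).$$
Let
$$\Phi_t=\frac1{|\Theta|}\sum_{\theta\in\Theta}\exp\Big(\sum_{j\le t}f_j^\theta(\pi_j,\alpha_j)\Big)+\exp\Big(\sum_{j\le t}(\alpha_j-2\beta)\delta_j^2\Big)+\exp\Big(\sum_{j\le t}(\alpha_j-2\beta)\Big).$$
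The bidder can evaluate $\Phi_t$ for each candidate plan before she bids.

> **Algorithm 2 (Master algorithm).** In round $t$, compute $F_t$, $\widehat v_t$ and $\mathcal L_t$. Play a plan $(\pi_t,\alpha_t)$ in the support of $\mathcal L_t$ that minimizes $\Phi_t$. Update $q_t$ by (4).

**Lemma 4.5 (Derandomization).** If $\lambda\le1$, then $\Phi_T\le3$ on every sample path.

### 4.4 Regret Upper Bound

*Proof of Theorem 2.8 and Theorem 2.9(1).* We show that each tuning gives regret
$$O\big(\lambda T+\chi T+\sqrt{\Delta T}\big).\tag{5}$$
If $\lambda>1$, we use a constant bid, which satisfies (5). Otherwise we run Algorithm 2. Each of the three terms of $\Phi_T$ is at most $3$, so
$$\sum_t\alpha_t\le2\beta T+\log3,\qquad \sum_t\alpha_t\delta_t^2\le2\beta\Delta+\log3,\tag{6}$$
and
$$\sum_t\mathrm{reg}_t(\pi_t,\theta_\circ^\top x_t)\le(4\lambda+2\chi)T+\frac2{\lambda\rho}\Big(h+\log3+\sum_t\alpha_tw_t(\pi_t)(\theta_\circ^\top x_t-\widehat v_t)^2\Big).$$
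By Lemma 4.2 and (6), the last term has expectation $O((h+\beta\Delta)/(\lambda\rho))=O(\lambda T)$.

By Lemma 4.1, replacing $(F_t,\theta_\circ)$ by $(G_t,\theta_*)$ changes the surplus of every bid by at most $14\delta_t+1/T$. The regret therefore changes by at most $28\sqrt{\Delta T}+2$. This proves (5).

In tunings I and II we have $h+\beta\Delta\le2h$, so $\lambda T\le\sqrt{2HT/\kappa_0}$. The three tunings now give the following bounds.

- Tuning I runs no experiment and has regret $O(\sqrt{LHT})$.
- Tuning II runs no experiment and has regret
$$O\big(\sqrt{HT/\kappa_0}+\kappa_0^2Th/H\big)=O\big(\sqrt{HT}+(hH)^{1/5}T^{3/5}\big).$$
- Tuning III has regret $O(T\sqrt{h/m}+\sqrt{\Delta T})$. By (6), it runs at most $m/2+\log3\le m$ experiments. If $m<3$, a constant bid satisfies the same regret bound.

Since $H\le D\log(3T)$, the best of the three proves Theorem 2.8.

If $G$ is known, then $F_t=G$ and $H\le2h$. Use tuning I with $\kappa_0=\min\{\kappa(G),1/4\}$. Case (b) again never occurs, and (5) becomes $O(\sqrt{hT/\kappa(G)})$. This proves Theorem 2.9(1). ∎

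## 5 Conclusion and Future Directions

Competing bids can replace randomized experiments to the extent that the optimal winning probability has no long jump. A density bound $L$ guarantees natural overlap of order $1/L$, and the resulting factor $\sqrt L$ is unavoidable. Long jumps also make the median bid cheap, which caps the regret at $d^{2/5}T^{3/5}$ for i.i.d. HOBs.

Several questions remain. Algorithm 2 enumerates a net and takes time exponential in $d$, so an efficient algorithm with the same guarantees would be valuable. We have not proved matching upper bounds for Theorems 2.10 and 2.11. We have also left open the price of not experimenting when the HOB distribution must be learned from win-loss feedback alone.

## References

[ACG21] J. Achddou, O. Cappé and A. Garivier. Fast rate learning in stochastic first price bidding. *ACML*, 2021.

[BH57] D. Blackwell and J. L. Hodges. Design for the control of selection bias. *Annals of Mathematical Statistics*, 1957.

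[CCC+24] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. *STOC*, 2024.

[CM24] Z. Chase and I. Mehalel. Deterministic apple tasting. Preprint, 2024.

[DDKP14] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[FGMZ20] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[FPS18] Z. Feng, C. Podimata and V. Syrgkanis. Learning to bid without knowing your value. *EC*, 2018.

[FR20] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[HWY+26] Z. Hu, Y. Wen, Y. Yao, J. Zhang and Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448, 2026.

[KWS18] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

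[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

[Rob88] P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

[WHH+26] Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou. The (marginal) value of a search ad: An online causal framework for repeated second-price auctions. arXiv:2605.01756, 2026.

[WHZ25] Y. Wen, Y. Han and Z. Zhou. Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292, 2025.

[WNC24] C. Waisman, H. Nair and C. Carrion. Online causal inference for advertising in real-time bidding auctions. *Marketing Science*, 2024.

[WPR16] J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. *COLT*, 2016.

## A Proofs of Main Lemmas

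### A.1 Proof of Lemma 2.6

Consider a jump of length $J\ge3/4$ at $v$. Let $b_\pm$ be corresponding optimal bids, and let $U=U_G(v)\ge0$. Since $v=b_++U/p_+$,
$$U=p_-(v-b_-)\le p_-(1+U/p_+).$$
Hence $U\le p_-p_+/J\le\frac43(1-J)$.

Because $p_+>1/2$, we have $b_{\rm med}<b_+\le v$. The median bid thus has positive surplus, and its regret is at most $U$. This also shows $U>0$, so $p_->0$ and $J<1$. Part 1 follows.

Now let $G\in\mathcal G_L$, and choose $b$ with $G(b)=p_+/2$. Then $b\le b_+-p_+/(2L)$, so
$$U\ge u_G(b,v)\ge U/2+p_+^2/(4L).$$
Thus $p_+^2/(2L)\le U\le p_-p_+/J$, which gives
$$1-J\ge p_-\ge Jp_+/(2L)\ge1/(4L).$$
A jump of length $J<3/4$ satisfies $1-J\ge1/(4L)$ because $L\ge1$. ∎

### A.2 Proof of Lemma 3.1

Call a round of block $i$ *wrong* if $\mathbb 1[G(b_t)>1/2]\ne\mathbb 1[\sigma_i=1]$. Since $p_-\le1/4$ and $p_+\ge3/4$, inequality (2) shows that a wrong round costs at least $\eta/4$.

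Let $\mathrm{TV}_i$ be the average over $\sigma$ of $\|Q_\sigma-Q_{\sigma^i}\|_{\rm TV}$. Pairing $\sigma$ with $\sigma^i$ shows that each round of block $i$ is wrong with average probability at least $(1-\mathrm{TV}_i)/2$. Pinsker's and Jensen's inequalities give $\frac1k\sum_i\mathrm{TV}_i\le\sqrt{K/(2k)}\le1/2$. Therefore
$$\bar R\ge\frac\eta4\cdot\frac T{2k}\sum_i\frac{1-\mathrm{TV}_i}2\ge\frac{\eta T}{32}.\qquad∎$$

### A.3 Proof of Lemma 3.2

At value $1/2$, the bids $\epsilon$ and $\frac12-a$ both have surplus $a$. Their winning probabilities are $\epsilon$ and $1$. Consider any bid $b$, and let $p=G^\epsilon(b)$.

If $p\le\epsilon$, then $b\ge p$. For $|v-\frac12|\le\frac18$,
$$u_{G^\epsilon}(\epsilon,v)-u_{G^\epsilon}(b,v)\ge(\epsilon-p)(v-\epsilon-p)\ge\frac{\epsilon-p}8\ge\frac\epsilon6\phi(p).$$

If $p>\epsilon$, then $b\ge\frac12-a-(1-p)a/2$. Thus
$$u_{G^\epsilon}(b,\tfrac12)\le pa+p(1-p)a/2\le a-(1-p)a/2.$$

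These bounds show that $\mathcal P_{G^\epsilon}(1/2)=\{\epsilon,1\}$. For $p>\epsilon$, inequality (2) now gives $\mathrm{reg}_{G^\epsilon}(b,v)\ge(1-p)a/2\ge\epsilon\phi(p)/6$. ∎

### A.4 Proof of Lemma 3.3

The treatment effect is $\bar v+s\eta$, as required. Apply the chain rule to $D_{\rm KL}(Q_\sigma\|Q_{\sigma^i})$. Given the past transcript, $I_t$ and the law of $(b_t,M_t)$ do not depend on $\sigma$. The conditional law of $Y_t$ differs between the two environments only if $t$ is in block $i$ and $W_t\ne I_t$.

In that case, the two Bernoulli parameters differ by $2\eta$. Both lie in $[\frac1{16},\frac{15}{16}]$, since $\eta\le1/16$. The bound $D_{\rm KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le(p-q)^2/(q(1-q))$ shows that their divergence is at most $70\eta^2$. Summing over $i$ gives
$$K\le70\eta^2\,\bar{\mathbb E}\sum_t\mathbb 1[W_t\ne I_t].$$
In a round that is not an experiment, $W_t\ne I_t$ has conditional probability $\min\{p_t,1-p_t\}$. This proves the first claim. The second follows from $\min\{p,1-p\}\le\epsilon+\phi(p)$ and Lemma 3.2. ∎

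### A.5 Proof of Lemma 3.4

**Admissibility.** The density of $G_t$ is at most $3/2$ on the low component, and at most $\frac{16}{3\epsilon}(1+\frac1{14})\le6/\epsilon$ on the high one.

Let $p=G^\epsilon(b)$. The error $|G_t(b)-p|$ equals $\zeta p$ if $p\le\epsilon$, and $\zeta\epsilon(1-p)/(1-\epsilon)$ otherwise. In both cases,
$$|G_t(b)-p|\le\zeta\sqrt{\tfrac{\epsilon}{1-\epsilon}}\sqrt{p(1-p)}\qquad\text{and}\qquad|G_t(b)-p|\le\tfrac12\min\{p,1-p\}.$$
The second inequality gives $p(1-p)\le4G_t(b)(1-G_t(b))$. The first then gives (1) with $\delta_t=3\zeta\sqrt\epsilon$.

**Regret.** The bid $b_t$ is independent of $\xi_t$, and the average of $G_t$ over $\xi_t$ is $G^\epsilon$. So the expected surplus of $b_t$ is its surplus under $G^\epsilon$. The average of $U_{G_t}(v)$ is at least $U_{G^\epsilon}(v)$. The average regret is therefore at least $\bar R$.

**Information.** The sign $\xi_t$ is independent of the past and enters only the laws of round $t$, so we may average it out. Then $M_t\sim G^\epsilon$. By Bayes' rule,
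$$\mathbb E[\xi_t\mid M_t]=\begin{cases}\zeta=8(1-\epsilon)\eta,&M_t\text{ low},\\-\zeta\epsilon/(1-\epsilon)=-8\epsilon\eta,&M_t\text{ high}.\end{cases}$$
Given the past transcript, $b_t$ and $M_t$, the outcomes are therefore Bernoulli with the following means.

| Case | Mean of $v_{t,0}$ | Mean of $v_{t,1}$ |
|---|---|---|
| $\int G^\epsilon d\pi_t>\epsilon$ | $\frac14-s\eta$ | $\frac34$ |
| $\int G^\epsilon d\pi_t\le\epsilon$ and $M_t$ low | $\frac14-s\eta$ | $\frac34$ |
| $\int G^\epsilon d\pi_t\le\epsilon$ and $M_t$ high | $\frac14$ | $\frac34+s\eta$ |

Consider a round that is not an experiment. If $p_t>\epsilon$, the law of $Y_t$ depends on $s$ only after a loss, which has probability $1-p_t$. If $p_t\le\epsilon$, the bid almost surely loses to a high HOB. The law then depends on $s$ only after a loss to a low HOB, which has probability $\epsilon-p_t$.

The chain rule, used as in Appendix A.4, gives $K\le70\eta^2(m+\bar{\mathbb E}\sum_t\phi(p_t))$. Lemma 3.2 completes the proof. ∎

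### A.6 Proof of Lemma 4.1

Fix $b$, and put $y=|G_t(b)-F_t(b)|$ and $w=F_t(b)(1-F_t(b))$. Then $G_t(b)(1-G_t(b))\le w+y$. Applying (1) to both CDFs gives
$$y\le2\delta_t\sqrt w+\delta_t\sqrt y+2\delta_t^2\le2\delta_t\sqrt w+\tfrac12y+\tfrac52\delta_t^2.$$
Rearrange, and use $w\le1/4$ and $\delta_t\le1$. ∎

### A.7 Proof of Lemma 4.2

Fix $t$, and write
$$p=p_t(\pi_t),\quad w=p(1-p),\quad g=\int G_t\,d\pi_t,\quad \tau=4\delta_t,\quad Z=(W_t-p)Y_t.$$
Lemma 4.1 and the concavity of $\sqrt{p(1-p)}$ give $|g-p|\le\tau\sqrt w+\tau^2$. By Assumptions 2.1 and 2.2,
$$\mathbb E_tZ=w\,\theta_*^\top x_t+(g-p)\,\mathbb E_t[(1-p)v_{t,1}+pv_{t,0}],$$
$$\mathbb E_tZ^2\le\mathbb E_t(W_t-p)^2=w+(g-p)(1-2p)\le\tfrac32(w+\tau^2).$$
With $z_\circ=\theta_\circ^\top x_t$, the first identity gives $|\mathbb E_tZ-wz_\circ|\le\tau\sqrt w+\tau^2+1/(4T)$.

For $\theta\in\Theta$, let $z=\theta^\top x_t$ and $y=z-z_\circ\in[-2,2]$. Put
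$$X_\theta=\ell_t(z)-\ell_t(z_\circ)=wy^2-2y(Z-wz_\circ)=y\big(w(z+z_\circ)-2Z\big).$$
Then $|X_\theta|\le5$ and $X_\theta^2\le y^2(2w+8Z^2)$. Using $2|y|\tau\sqrt w\le\frac12wy^2+2\tau^2$, we obtain
$$\mathbb E_tX_\theta\ge\tfrac12wy^2-6\tau^2-\tfrac1T,\qquad \mathbb E_tX_\theta^2\le14wy^2+48\tau^2.$$
Let $\gamma=\alpha_t/56$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{-\gamma X_\theta}\le1-\gamma\big(\tfrac14wy^2-7\tau^2-\tfrac1T\big).$$

By (4), $\log(q_{t+1}(\theta_\circ)/q_t(\theta_\circ))=-\log\sum_\theta q_t(\theta)e^{-\gamma X_\theta}$. Apply $-\log x\ge1-x$, and then Jensen's inequality to the $q_t$-average of $y^2$. This gives
$$\mathbb E_t\log\frac{q_{t+1}(\theta_\circ)}{q_t(\theta_\circ)}\ge\frac{\alpha_t}{56}\Big(\tfrac14w(\widehat v_t-z_\circ)^2-112\delta_t^2-\tfrac1T\Big).$$
The logarithms telescope to at most $\log|\Theta|\le h$. Sum over $t$ and take expectations. ∎

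### A.8 Proof of Lemma 4.3

**Construction.** Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the compact set $\{(F_t(b),u_{F_t}(b,\widehat v_t)):b\in[0,1]\}$. Let $(\bar p,\bar y)$ maximize $y+\lambda\log(p(1-p))$ over $\mathcal C$. Then $\bar p\in(0,1)$.

By first-order optimality, $(\bar p,\bar y)$ also maximizes $y+p(v'-\widehat v_t)$ over $\mathcal C$. At the point associated with $b$, this linear function equals $u_{F_t}(b,v')$. Hence $\bar p$ lies in the convex hull of $\mathcal P_{F_t}(v')$.

Let $p_-\le\bar p\le p_+$ be the nearest points of $\mathcal P_{F_t}(v')$ on each side of $\bar p$. They either coincide or form a jump. Let $\nu$ mix corresponding optimal bids so that $p_t(\nu)=\bar p$.

**Regret.** Since $\nu$ is optimal for $v'$,
$$\mathrm{reg}_t(\nu,v)\le\max_{p\in\{0,1\}}(p-\bar p)(v-v').$$
Put $z=v-\widehat v_t$. The two candidates on the right are
$$\lambda+(1-\bar p)\Big(z-\frac\lambda{\bar p}\Big)\qquad\text{and}\qquad\lambda+\bar p\Big(-z-\frac\lambda{1-\bar p}\Big).$$
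For every $q>0$ we have $|z|\le\lambda/q+qz^2/(4\lambda)$. So both candidates are at most $\lambda+\bar wz^2/(4\lambda)$.

**Information.** The claim is immediate if $J=0$. Otherwise,
$$\bar w-\mathbb E_{b\sim\nu}w_t(b)=(\bar p-p_-)(p_+-\bar p)=J\Big(\frac1{\bar p-p_-}+\frac1{p_+-\bar p}\Big)^{-1}\le J\Big(\frac1{\bar p}+\frac1{1-\bar p}\Big)^{-1}=J\bar w.\qquad∎$$

### A.9 Proof of Lemma 4.4

Cases (a) and (c) follow directly from Lemma 4.3. In case (b), $\mathbb E\alpha=4\rho\bar w\le\rho\le\beta$ and $\mathbb E\alpha w_t(\pi)=\rho\bar w$.

It remains to bound the regret in case (b). Put $z=v-\widehat v_t$ and $\Gamma=\lambda+\bar wz^2/(4\lambda)$. Here $1-J<\kappa_0\le1/4$, so Lemma 2.6(1) gives
$$\mathrm{reg}_t(b_{\rm med},v)\le\mathrm{reg}_t(b_{\rm med},v')+\tfrac12|v-v'|\le\tfrac43\kappa_0+\tfrac12\big(|z|+\lambda/\bar w\big).$$
Both $\bar w|z|$ and $\lambda$ are at most $\Gamma$. Hence $\bar w\,\mathrm{reg}_t(b_{\rm med},v)\le\kappa_0/3+\Gamma$. Since $4\rho\le1$,
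$$\mathbb E\,\mathrm{reg}_t(\pi,v)\le\Gamma+4\rho(\kappa_0/3+\Gamma)\le2\Gamma+\chi.\qquad∎$$

### A.10 Proof of Lemma 4.5

For $x,y\in[0,1]$,
$$e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2.$$
Apply this with $x=\frac{\lambda\rho}2\mathrm{reg}_t(\pi,\theta^\top x_t)$ and $y=\alpha w_t(\pi)(\theta^\top x_t-\widehat v_t)^2$. Both lie in $[0,1]$. Under $\mathcal L_t$, Lemma 4.4 gives $\mathbb E[2x-y/2]\le\lambda\rho(2\lambda+\chi)$. Therefore $\mathbb E\exp(f_t^\theta(\pi,\alpha))\le1$ for every $\theta$.

Similarly, $\mathbb Ee^{\alpha z}\le1+2\beta z\le e^{2\beta z}$ for $z\in\{\delta_t^2,1\}$. The average of $\Phi_t$ under $\mathcal L_t$ is thus at most $\Phi_{t-1}$, and so is its minimum over the support. Finally, $\Phi_0=3$. ∎

## B Proofs of the Remaining Lower Bounds

As before, $c=1/128$.

### B.1 Proof of Theorem 2.9(2)

Let $p\in\mathcal P_G(v)$ and $p'\in\mathcal P_G(v')$. Adding the two optimality inequalities gives $(p'-p)(v'-v)\ge0$. Distinct jumps therefore span disjoint open intervals, and at most one has length above $1/2$. Hence some jump has length exactly $1-\kappa$. Lemma 2.6 gives $\kappa>0$, and compactness gives $r>0$.

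There is no jump at a value $v\le0$, so $\bar v>0$. Since $G(1/2)=1$, every optimal bid is at most $1/2$. Thus
$$p_+(\bar v-\tfrac12)\le U_G(\bar v)\le p_-\bar v,$$
which gives $\bar v\le p_+/(2(1-\kappa))\le2/3$. Section 3.1 therefore applies, and $r\le1$.

By (2), a bid with $G(b)\in[p_-+\kappa,p_+-\kappa]$ has regret at least $r$ at every value. Every other bid has $\min\{G(b),1-G(b)\}\le2\kappa$. In Environment A, Lemma 3.3 then gives
$$K\le70\eta^2(2\kappa T+\bar R/r).$$
Take $\eta=c\sqrt{d/(\kappa T)}$. The condition on $T$ gives (3) and $\eta\le r\kappa$. If $\bar R<\eta T/32$, then $K\le210c^2d\le k/2$. Lemma 3.1 yields $\bar R\ge\frac c{32}\sqrt{dT/\kappa}$. ∎

### B.2 Proof of Theorem 2.10

Let
$$\eta_0=\min\{LT^{-1/2},T^{-3/8}\},\qquad \epsilon=\frac6{\eta_0\sqrt T}\ge\frac6L,\qquad \eta=c\eta_0.$$
If $\epsilon>1/8$, then $T\eta_0<48\sqrt T$. The bound $\Omega(\sqrt T)$ for known HOBs in Section 3.4 then suffices.

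Otherwise use Environment B. It satisfies
$$\|\widehat G_t-G_t\|_\infty=\zeta\epsilon\le8\eta\epsilon=48c/\sqrt T\le T^{-1/2}.$$
If $\bar R<\eta T/32$, Lemma 3.4 gives
$$K\le420\eta^3T/\epsilon=70c^3\eta_0^4T^{3/2}\le1/2.$$
Lemma 3.1 yields regret $\Omega(T\eta_0)$. ∎

### B.3 Proof of Theorem 2.11

**Construction.** Let
$$\Lambda=\lfloor\log_2T\rfloor+1,\qquad \omega^2=\frac1{128\Lambda\log(2T^3)},\qquad A=\frac{2\Lambda}{\omega^2}=O(\log^3T),$$
and set
$$\eta_0=\min\big\{\sqrt{Ld/T},(d/T)^{2/5},\sqrt{d/m}\big\},\qquad \epsilon=\min\Big\{\frac18,\frac{6d}{T\eta_0^2}\Big\},\qquad \eta=\frac{c\eta_0}{\sqrt A}.$$
Then $\epsilon\ge6/L$ and (3) holds. Use the blocks of Section 3.1 and i.i.d. HOBs from $G^\epsilon$.

In each block we draw an independent copy of the walk of [DDKP14]. Index the rounds of the block by $j=1,2,\dots$. Let $\mathrm{pa}(j)$ be $j$ minus the largest power of two dividing $j$. Set
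$$B_0=0,\qquad B_j=B_{\mathrm{pa}(j)}+N_j,$$
where the $N_j$ are independent $\mathcal N(0,\omega^2)$ variables. The outcomes in round $j$ are $v_{j,0}=\frac14+B_j$ and $v_{j,1}=\frac34+s\eta+B_j$.

Each $B_j$ is a sum of at most $\Lambda$ increments. By the Gaussian tail bound and a union bound, all $|B_j|$ are at most $1/8$ with probability at least $1-T^{-2}$. Every such realization is a simple instance.

Extend the policy arbitrarily to observations outside $[0,1]$, and define $Q_\sigma$, $K$ and $\bar R$ in the untruncated Gaussian model. In that model the expected number of flips is at most $m+1$. Moreover, the worst-case regret over simple instances is at least $\bar R-2/T$.

**Information.** Within a block, put
$$Y_j'=Y_j-\tfrac14-\tfrac12W_j=B_j+s\eta W_j,\qquad Y_0'=W_0=0.$$
Given the past transcript and $(b_j,M_j)$, the variable $Y_j'$ is Gaussian with variance $\omega^2$ and mean
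$$Y'_{\mathrm{pa}(j)}+s\eta\,(W_j-W_{\mathrm{pa}(j)}).$$
Reversing $s$ thus contributes divergence $(2\eta^2/\omega^2)\,\mathbb 1[W_j\ne W_{\mathrm{pa}(j)}]$.

If $W_j\ne W_{\mathrm{pa}(j)}$, then $W_l\ne W_{l-1}$ for some $l\in(\mathrm{pa}(j),j]$. Intervals of this form with the same length are disjoint, so each $l$ lies in at most $\Lambda$ of them. Let $S\le T$ count the indices $l$ with $W_l\ne W_{l-1}$, over all blocks. The chain rule gives
$$K\le A\eta^2\,\bar{\mathbb E}S=c^2\eta_0^2\,\bar{\mathbb E}S.$$

Every change counted by $S$ is at the start of a block, is a flip, or involves a round with $W_t\ne\mathbb 1[p_t>1/2]$. The last event has conditional probability $\min\{p_t,1-p_t\}\le\epsilon+\phi(p_t)$, and each round is involved in at most two changes. By Lemma 3.2,
$$\bar{\mathbb E}S\le k+m+1+2\epsilon T+12\bar R/\epsilon.$$

**Conclusion.** If $\epsilon=1/8$, then $\eta_0^2\le48d/T$, and $S\le T$ gives $K\le48c^2d$. Otherwise $\epsilon=6d/(T\eta_0^2)$. Assuming $\bar R<\eta T/32$, we then obtain
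$$K\le c^2\eta_0^2\big(2d+m+2\epsilon T+\eta_0T/\epsilon\big)\le16c^2d.$$
In both cases $K\le k/2$, so Lemma 3.1 gives $\bar R\ge\eta T/32$.

Since $\eta_0\ge T^{-1/2}$, the correction $2/T$ is at most $\eta T/64$ once $T$ exceeds an absolute constant. Some simple instance therefore has regret $\Omega(T\eta_0/\log^{3/2}T)$. ∎
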